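# On Andrews' Theorem in High Dimension, and the Size of Convex-Independent Subsets of a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma(n,\Delta)$ be the largest size of a convex-independent subset of $\{0,\dots,\Delta-1\}^n$. Gribanov, Malyshev and Shumilov use this number to count the vertices of integer hulls of $\Delta$-modular polyhedra. Its order is known for fixed $n$. We ask how it behaves when the dimension grows, and prove that, for $2\le n\le\Delta$,
$$
\frac{1}{72\sqrt n}\,\Delta^{\frac{n(n-1)}{n+1}}\ \le\ \gamma(n,\Delta)\ \le\ \frac{O(\ell^{13})}{\sqrt n}\,\Delta^{\frac{n(n-1)}{n+1}},\qquad \ell=\min\{n,\log_2\Delta\}.
$$
For $n>\Delta$, our bounds differ by an additional factor $\sqrt{n/\Delta}$.

The main tool is a form of Andrews' theorem whose constant is polynomial in the dimension, in place of $n^{O(n)}$: a lattice polytope in $\mathbb R^n$ with $N$ integer points has
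$$
O\bigl(n^7\cdot N^{\frac{n-1}{n+1}}\bigr)
$$
vertices. This also answers a question of Averkov et al. on quantitative Helly numbers.

## 1 Basic Definitions and Notations

A finite set is *convex-independent* if each of its points is a vertex of its convex hull. Following [15], for integers $n,\Delta\ge2$, we write $\gamma(n,\Delta)$ for the largest size of such a set in $\{0,\dots,\Delta-1\}^n$. A *lattice polytope* is the convex hull of a finite subset of $\mathbb Z^n$; it need not be full-dimensional. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $\Lambda$ be a full-rank lattice in a $d$-dimensional space $E$. We normalize the volume so that a fundamental domain has volume $1$. If $d=0$, a point has volume $1$. For a primitive $u\in\Lambda$, let $\pi_u\colon E\to E/\mathbb Ru$ be the quotient map. The quotient carries the lattice $\pi_u\Lambda$ and the corresponding volume.

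Suppose that a longest chord of a convex body $Y$ parallel to $u$ is a translate of $[0,su]$. The chord length is concave on $\pi_uY$, so
$$
\tfrac sd\operatorname{vol}(\pi_uY)\le \operatorname{vol}(Y)\le s\operatorname{vol}(\pi_uY). \tag{1}
$$

**Definition 1.** Let $\|\cdot\|$ be a norm on $E$, and let $q\ge1$. A finite set $S\subset\Lambda$ is *$q$-admissible* if there are a function $g\colon S\to\mathbb Z$ and linear forms $\zeta_v$, $v\in S$, such that
$$
g(w)-g(v)>\zeta_v(w-v)\quad\text{for distinct } v,w\in S, \tag{2}
$$
$$
|\zeta_v(x)-\zeta_w(x)|\le q\|x\|\quad\text{for } v,w\in S,\ x\in E. \tag{3}
$$

If (2) holds and all the $\zeta_v$ vanish at $u$, then $\pi_u$ is injective on $S$. Indeed, $\pi_uv=\pi_uw$ would give $g(w)>g(v)>g(w)$. In this case (2) and (3) pass to the quotient, with the quotient norm.

We use the following known facts. Here $G$ is a standard Gaussian vector in $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm.

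- **(F1)** (Flatness theorem [3].) There is an absolute constant $C_0\ge1$ such that, on any convex body in $\mathbb R^n$ without integer points, some nonzero integer linear form varies by at most $C_0n^{3/2}$.
- **(F2)** (Minkowski's second theorem with the Brunn–Minkowski inequality.) For a convex body $K$, the successive minima of $K-K$ satisfy $\lambda_1\cdots\lambda_n\operatorname{vol}(K)\le1$.
- **(F3)** (See [7].) For $s>0$ and $1$-Lipschitz $f$, we have $\mathbb P(f(G)\le\mathbb Ef(G)-s)\le e^{-s^2/2}$ and $\mathbb P(|G|^2\le n-2\sqrt{ns})\le e^{-s}$.
- **(F4)** (Poincaré inequality.) A $1$-Lipschitz function of a uniform random point of a cube with side $a$ has variance at most $a^2/9$.
- **(F5)** (Gowers, Green, Manners & Tao [13].) If $A\subset\mathbb Z^n$ is finite, $K\ge2$ and $|A+A|\le K|A|$, then some $A'\subseteq A$ has $|A'|\ge K^{-O(1)}|A|$ and affine dimension $O(\log K)$.

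The last fact is needed only for Corollary 1.

## 2 Andrews' theorem with a polynomial constant

Andrews [1] proved that an $n$-dimensional lattice polytope $P$ has at most $\alpha(n)\operatorname{vol}(P)^{(n-1)/(n+1)}$ vertices; see also [9, 16]. Averkov et al. [2] showed that one can take $\alpha(n)=(3n)^{4n}$. The standard simplex forces $\alpha(n)$ to be superexponential. We show that this growth disappears when the volume is replaced by the number of integer points.

**Theorem 1.** *There is an absolute constant $C$ such that:*

1. *$\gamma(n,\Delta)\le 32\,n^4\,\Delta^{\frac{n(n-1)}{n+1}}$;*
2. *a lattice polytope $P\subset\mathbb R^n$ with $N$ integer points has at most $C\,n^7N^{\frac{n-1}{n+1}}$ vertices.*

The proof projects along a popular difference of the vertex set. Its Cauchy–Schwarz step is a decoupling argument of the kind used for sets in convex position by Fox, Kwan & Spink [12]. The separation of thin polytopes by (F1) follows [2].

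**Lemma 1.** *Let $S\subset\Lambda$ be $q$-admissible for a norm with unit ball $B$. Let $\Pi$ be a compact set with $\Pi+\Lambda=E$. Let $X$ be a convex body containing $S+\Pi$ and a translate of $RB$, where $R>0$. Then*
$$
|S|\le 4\operatorname{vol}(X)\cdot\max\Bigl\{\frac{dq}{R},\ \frac1{\operatorname{vol}(B/2)}\Bigr\}.
$$

*Proof.* Since $\Pi$ contains a fundamental domain, $\operatorname{vol}(T+\Pi)\ge|T|$ for every finite $T\subset\Lambda$. In particular, $\rho:=|S|/\operatorname{vol}(X)\le1$. This settles the case $d=0$. We use induction on $d$, and suppose that
$$
\rho>4dq/R,\qquad \rho\operatorname{vol}(B/2)>4. \tag{4}
$$
Then $R>d$.

*A popular difference.* By averaging, some translate of $B/2$ contains a set $Q$ of at least $\operatorname{vol}(B/2)$ lattice points. The set $S+Q+\Pi$ lies in a translate of $(1+\frac1{2R})X$, so $|S+Q|\le2\operatorname{vol}(X)$. The Cauchy–Schwarz inequality gives
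$$
\sum_{p,p'\in Q}|(S+p)\cap(S+p')|\ \ge\ \frac{|S|^2|Q|^2}{|S+Q|}\ \ge\ \frac\rho2|S||Q|^2 .
$$
By (4), the terms with $p=p'$ contribute less than $\frac\rho4|S||Q|^2$. Hence there is a nonzero $u\in\Lambda$ with $\|u\|\le1$ and $|S\cap(S-u)|\ge\rho|S|/4$.

*The projection.* For $v\in S\cap(S-u)$, condition (2) gives
$$
\zeta_v(u)<g(v+u)-g(v)<\zeta_{v+u}(u).
$$
By (3), the integer in the middle takes at most $q+1\le2q$ values. Let $k$ be its most frequent value, and let $T$ be the set of $v$ attaining it. Then $|T|\ge\rho|S|/(8q)$.

For $v\in T$, choose a convex combination $\xi_v$ of $\zeta_v$ and $\zeta_{v+u}$ with $\xi_v(u)=k$. For distinct $v,w\in T$, the number $g(w)-g(v)=g(w+u)-g(v+u)$ exceeds both $\zeta_v(w-v)$ and $\zeta_{v+u}(w-v)$. Therefore, it exceeds $\xi_v(w-v)$.

Write $u=ju_0$, with $u_0$ primitive and $j\ge1$. Choose a linear form $h$, integral on $\Lambda$, with $h(u_0)=1$. The integer function $jg-kh$ and the forms $j\xi_v-kh$ satisfy (2) on $T$, and they satisfy (3) with $jq$ in place of $q$. These forms vanish at $u_0$. So $\pi=\pi_{u_0}$ maps $T$ injectively onto a $jq$-admissible set.

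*The new density.* By (1),
$$
\operatorname{vol}(\pi X)\le\frac{d\|u_0\|}{2R}\operatorname{vol}(X),\qquad \operatorname{vol}(\pi B/2)\ge\|u_0\|\operatorname{vol}(B/2).
$$
Consequently,
$$
\rho':=\frac{|T|}{\operatorname{vol}(\pi X)}\ \ge\ \frac{\rho R}{4dq}\cdot\frac{\rho}{\|u_0\|}\ >\ \frac{\rho}{\|u_0\|}\ \ge\ j\rho .
$$
Thus $\rho'>4d\cdot jq/R$ and $\rho'\operatorname{vol}(\pi B/2)>4$. This contradicts the induction hypothesis for $\pi T$, $\pi B$, $\pi\Pi$ and $\pi X$. ∎

**Lemma 2.** *Let $n\ge2$, let $y_1,\dots,y_n\in\mathbb Z^n$ be linearly independent primitive vectors, and let $0<\lambda_1,\dots,\lambda_n\le t$. Put $\pi_i=\pi_{y_i}$ and*
$$
B_i=\operatorname{conv}\{\pm (t/\lambda_l)\,\pi_iy_l\colon l\ne i\}.
$$
*Every convex-independent set $S\subset\mathbb Z^n$ splits into $2n$ classes, each of which is mapped injectively by some $\pi_i$ onto a set that is $(2t/\lambda_i)$-admissible for the norm with unit ball $B_i$.*

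*Proof.* For $v\in S$, choose a nonzero linear form $c_v$ whose minimum on $S$ is attained only at $v$. Classify $v$ by an index $i$ that maximizes $|c_v(y_i)|/\lambda_i$, and by the sign of $c_v(y_i)$.

Fix a class. After rescaling the forms, and changing the sign of $y_i$ if necessary, we have $c_v(y_i)=1$ and $|c_v(y_l)|\le\lambda_l/\lambda_i$. Choose an integer form $h$ with $h(y_i)=1$, and put $g=h$ and $\zeta_v=h-c_v$. Then (2) holds and $\zeta_v(y_i)=0$. Also, $|\zeta_v-\zeta_w|\le2t/\lambda_i$ at every vertex of $B_i$. ∎

*Proof of Theorem 1.* Put $d=n-1$.

**Statement 1.** Apply Lemma 2 with $y_i=e_i$, $\lambda_i=1$ and $t=d\Delta^{1/(n+1)}$. Then apply Lemma 1 with $X=[0,\Delta]^d$, $\Pi=[0,1]^d$, $q=2t$ and $R=\Delta/(2t)$. Each of the $2n$ classes has size at most
$$
4\Delta^d\max\{4dt^2/\Delta,\ d!/t^d\}\le16\,d^3\Delta^{n-2+\frac2{n+1}}=16\,d^3\Delta^{\frac{n(n-1)}{n+1}} .
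$$

**Statement 2.** We take $C=512C_0^2$ and use induction on $n$. The case $n=1$ is trivial. Put $W=N^{1/(n+1)}$, so that the claimed bound is $Cn^7N/W^2$. We may assume that $W^2>Cn^7$.

Suppose first that some nonzero integer form takes at most $W$ values on $P\cap\mathbb Z^n$. Let $N_j$ be the sizes of its nonempty level sets. By induction and concavity, the number of vertices is at most
$$
Cn^7\sum_jN_j^{1-2/n}\le Cn^7\,W^{2/n}N^{1-2/n}=Cn^7N/W^2 .
$$

Otherwise, every nonzero integer form varies by more than $W-1\ge W/2$ on $P$. In particular, $P$ is full-dimensional. Put $t=2C_0n^{3/2}/W\le1/(2n)$. By (F1), every translate of $tP$ contains an integer point, so $tP+\mathbb Z^n=\mathbb R^n$. This has two consequences.

First, let $D\subseteq-tP$ be a fundamental domain. Then $(1-t)P\subseteq(P\cap\mathbb Z^n)+D$, so $V:=\operatorname{vol}(P)\le2N$.

Second, $\mathbb R^n$ is connected, so the vectors $z\in\mathbb Z^n$ for which $tP$ meets $z+tP$ generate $\mathbb Z^n$. Hence the successive minima $\lambda_1,\dots,\lambda_n$ of $P-P$ are at most $t$. Let $y_1,\dots,y_n$ be independent primitive vectors attaining them.

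Apply Lemma 2 to the vertices of $P$, and consider a class with index $i$. Put $\Pi=\pi_i(tP)$ and $X=\pi_i((1+t)P)$. For every $l$, the polytope $P$ contains a translate of the segment $[0,y_l/\lambda_l]$. Averaging these segments over $l\ne i$, we see that $X$ contains a translate of $RB_i$ with $R=1/(2dt)$. By (1) and (F2),
$$
\operatorname{vol}(X)\le2n\lambda_iV,\qquad \operatorname{vol}(B_i/2)\ge\frac{t^d}{d!\prod_{l\ne i}\lambda_l}\ge\frac{t^d\lambda_iV}{d!}.
$$
By Lemma 1, the class has size at most
$$
8n\max\{4d^2t^2V,\ d!/t^d\}\le256\,C_0^2\,n^6N/W^2 ,
$$
where we used $d!/t^d\le W^d=N/W^2$. Summing over the $2n$ classes finishes the proof. ∎

The *quantitative Helly number* $c(\mathbb Z^n,k)$ is the least $s$ with the following property: if finitely many convex sets have exactly $k$ common integer points, then so does a subfamily of at most $s$ of them. Averkov et al. [2] proved $c(\mathbb Z^n,k)\le(3n)^{5n}k^{(n-1)/(n+1)}$. Their second open question asks for the following bound.

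**Corollary 1.** *For all $n,k\ge1$, we have $c(\mathbb Z^n,k)=O\bigl(2^nk^{\frac{n-1}{n+1}}\bigr)$.*

*Proof.* By [2, inequality (7)], it suffices to bound the number $f$ of vertices of a lattice polytope with at most $k$ other integer points. Let $n\ge2$ and $\theta=2/(n+1)$. Suppose that $f>C'2^nk^{1-\theta}$, where $C'$ is a large constant.

Some class $A$ of vertices modulo $2$ has size $t>C'k^{1-\theta}$. Midpoints of distinct elements of $A$ are integer points and are not vertices, so $2t-1\le|A+A|\le t+k$. Hence $t\le2k$ and $k^\theta>C'/2$. It follows that $t>(C'/2)^{(n-1)/2}\ge2^n$.

Theorem 1 excludes $f\le k$ when $C'$ is large. For $f>k$, it gives $k^\theta<f^\theta\le K:=2Cn^7$. Thus $K>C'/2$, so we may assume that $n$ is large. Also $k<Kt$, so $|A+A|\le2Kt$.

By (F5), some $A'\subseteq A$ has size at least $n^{-O(1)}t$ and dimension $d=O(\log n)$. Its convex hull contains at most $t+k\le 2Kt$ integer points. Theorem 1, applied in the affine hull of $A'$, gives $t^{2/(d+1)}\le n^{O(1)}$. So $t\le\exp O(\log^2n)$, which contradicts $t\ge2^n$. ∎

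## 3 The size of convex-independent subsets of a grid

### 3.1 Related works

Gribanov, Malyshev & Shumilov [15] bound the number of vertices of the integer hull of a $\Delta$-modular polyhedron by $\gamma(n,\Delta)$ times the number of its $\Delta$-deep bases. They quote the estimates $\frac4n\Delta^{n-2}\le\gamma(n,\Delta)\le2\Delta^{n-1}$, due to Erdős, Füredi et al. [11] and Brass [8]. Their range of interest is $\Delta=O(n^2)$, so the dimension cannot be treated as a constant.

For fixed $n$, the order of $\gamma(n,\Delta)$ is $\Delta^{n(n-1)/(n+1)}$, due to Andrews [1] and Bárány & Larman [4]. For growing $n$, one can slice the grid into grids of smaller dimension. This shows that
$$
\gamma(n,\Delta)/\Delta^n\ \text{ is non-increasing in } n. \tag{5}
$$
With the constant of [2], and an optimal choice of the dimension of the slices, one gets the third row of Table 1.

In the other direction, the spheres of Behrend [5] give $\Omega(\Delta^{n-2}/\sqrt n)$ points. For $\Delta$ of order $2^{n/2}$, Elkin [10] gained a factor of order $n$ by using a thin spherical shell.

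We prove that the factor $1/\sqrt n$ in Behrend's construction is unavoidable for $n\le\Delta$, up to a power of $\log\Delta$.

**Theorem 2.** *Let $n,\Delta\ge2$ and $\ell=\min\{n,\log_2\Delta\}$. Then*
$$
\gamma(n,\Delta)\ge\frac1{72\sqrt n}\,\Delta^{\frac{n(n-1)}{n+1}}, \tag{6}
$$
$$
\gamma(n,\Delta)\le\frac{O(\ell^{13})}{\sqrt{\min\{n,\Delta\}}}\,\Delta^{\frac{n(n-1)}{n+1}}. \tag{7}
$$

For $n\ge\log_2\Delta$, the power of $\Delta$ in these bounds lies between $\Delta^{n-2}$ and $4\Delta^{n-2}$. In particular, for $n\le\Delta\le n^{O(1)}$,
$$
\gamma(n,\Delta)=\Delta^{n-2}\cdot n^{-1/2+o(1)}.
$$
By Elkin's construction, the exponent $13$ in (7) cannot be replaced by a number smaller than $1$.

| Upper bound | Range | Source |
|---|---|---|
| $2\Delta^{n-1}$ | all $n,\Delta$ | Brass [8] |
| $(3n)^{4n}\Delta^{n(n-1)/(n+1)}$ | all $n,\Delta$ | Andrews [1], Averkov et al. [2] |
| $\Delta^{n-2}\exp O(\sqrt{\log\Delta\log\log\Delta})$ | $n\ge\log_2\Delta$, $\Delta$ large | the previous row and (5) |
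| $32n^4\Delta^{n(n-1)/(n+1)}$ | all $n,\Delta$ | **this work** |
| $O(\log^{13}\Delta)\cdot\Delta^{n-2}/\sqrt{\min\{n,\Delta\}}$ | $n\ge\log_2\Delta$ | **this work** |

*Table 1. Upper bounds on $\gamma(n,\Delta)$.*

### 3.2 Proof of the bound (6)

This is the shell argument of [10], with a random shift as in Green & Wolf [14]. We include it to have a bound for all $n$ and $\Delta$.

Put $h=\Delta^{2/(n+1)}/36$. Call $x\in\mathbb R^n$ *bad* if some nonzero $u\in\mathbb Z^n$ satisfies $|u|^2<h$ and $0\le2\langle x,u\rangle<h$. Let $x$ be uniform in $[-\Delta/2,\Delta/2)^n$. Grouping the vectors $u$ by $j=\|u\|_\infty$, we get
$$
\mathbb P(x\text{ is bad})\le\sum_{1\le j\le\sqrt h}2n(3j)^{n-1}\frac{h}{2j\Delta}\le\frac{n\,3^{n-1}}{6^{n+1}}<\frac14 .
$$
The variance of $|x|^2$ is $n\Delta^4/180$. So, with probability at least $3/4$, the value $|x|^2$ lies in a fixed interval of length $\sqrt n\Delta^2/3$.

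We can view $x$ as a random point of a randomly shifted copy of the grid. Hence some copy has at least $\Delta^n/2$ points that are not bad and whose squared norms lie in this interval. Among them, at least $h\Delta^{n-2}/(2\sqrt n)$ have squared norms in one half-open interval of length $h$.

If $x$ and $x+u$ are two such points, then $2\langle x,u\rangle+|u|^2<h$. Since $x$ is not bad, $\langle x,u\rangle<0$. Thus these points are convex-independent. ∎

### 3.3 Proof of the bound (7)

We first treat Gaussian weights. Let $\varphi_s$ be the density of $sG$, and let $\varphi=\varphi_1$. Define
$$
\Gamma(n,s)=\sup_{S,\,a}\ \sum_{v\in S}\varphi_s(v-a),
$$
where $S\subset\mathbb Z^n$ is convex-independent and $a\in\mathbb R^n$.

**Lemma 3.** *Let $\sigma$ be sufficiently large, let $k=\lceil\ln\sigma\rceil$, and let $k\le n\le\sigma$. Then*
$$
\Gamma(n,\sqrt2\sigma)=O\Bigl(\frac{k^{11}}{\sigma^2\sqrt n}\Bigr).
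$$

The plan is to place most of the argument on a level set of a homogeneous convex function $f$. Homogeneity forces $f$ to be nearly affine along some $k$ coordinates. The convex hulls of the points in small $k$-dimensional cells then fill only about $1/\sqrt n$ of the space. We apply Theorem 1 inside each cell.

*Proof.* Fix a nonempty $S$, and let $\Gamma$ be the maximum over $a$ of $\sum_{v\in S}\varphi_{\sqrt2\sigma}(v-a)$.

**Step 1: the choice of a centre.** Let the maximum be attained at $a_0$. The gradient vanishes there, so $a_0\in\operatorname{conv}S$. For $v\in S$, choose a unit vector $\nu_v$ with $\langle\nu_v,w-v\rangle\le0$ for all $w\in S$. Then $\langle\nu_v,v-a_0\rangle\ge0$. We have
$$
\varphi_\sigma(v-a)\,\varphi_\sigma(a-a_0)=\varphi_{\sqrt2\sigma}(v-a_0)\,\varphi_{\sigma/\sqrt2}\bigl(a-\tfrac{v+a_0}2\bigr).
$$
If $a$ is distributed according to the last factor, then $\langle\nu_v,v-a\rangle$ is normal, with nonnegative mean and variance $\sigma^2/2$. So it is at least $\sigma$ with probability greater than $1/20$. Integrating over $a$, we find a point $a$ such that
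$$
T=\{v\in S\colon\langle\nu_v,v-a\rangle\ge\sigma\}\quad\text{satisfies}\quad\sum_{v\in T}\varphi_\sigma(v-a)\ge\Gamma/20 .
$$

Apply the map $x\mapsto(x-a)/\sigma$, keeping the name $T$. The lattice becomes a translate $\mathcal L$ of $\sigma^{-1}\mathbb Z^n$. Give $x\in\mathcal L$ the weight $\mu(x)=\sigma^{-n}\varphi(x)$. It suffices to bound $\mu(T)$, and we may assume that $\mu(T)\ge\sigma^{-3}$. Put
$$
f(x)=\max\Bigl\{0,\ \max_{v\in T}\frac{\langle\nu_v,x\rangle}{\langle\nu_v,v\rangle}\Bigr\}.
$$
This function is convex, positively homogeneous and $1$-Lipschitz, and it equals $1$ on $T$.

**Step 2: from the lattice to the Gaussian measure.** Let $\tau$ be uniform in $[-\frac1{2\sigma},\frac1{2\sigma}]^n$. If $\langle x,\tau\rangle\le0$, which has probability at least $1/2$, then $\varphi(x+\tau)\ge\varphi(x)/e$. Therefore, for $Y\subseteq\mathcal L$ and measurable $U\subseteq\mathbb R^n$,
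$$
\mathbb P(x+\tau\in U)\ge\tfrac34\ \text{ for all }x\in Y\quad\Longrightarrow\quad\mu(Y)\le11\,\mathbb P(G\in U). \tag{8}
$$
We record three consequences.

- The total weight satisfies $\mu(\mathcal L)\le11$.
- With $r=4\sqrt k$, the points with $\|x\|_\infty>r$ have total weight at most $22ne^{-(r-1)^2/2}\le\sigma^{-4}$.
- Taking $Y=T$ gives $\mathbb P(f(G)\le2)\ge\sigma^{-3}/11$. By (F3), $\mathbb Ef(G)=O(\sqrt k)$.

**Step 3: a nearly flat block of coordinates.** Put $\alpha=1/r$ and
$$
D_i(x)=f(x+\alpha e_i)+f(x-\alpha e_i)-2f(x)\ge0 .
$$
Let $g$ be a convex $1$-Lipschitz function on $\mathbb R$. Then $g''$ is a measure of mass at most $2$, and
$$
\mathbb E\bigl[g(G_1+\alpha)+g(G_1-\alpha)-2g(G_1)\bigr]=\int\psi\,dg'',\qquad \psi(t)=\int_{-\alpha}^{\alpha}(\alpha-|s|)\,\varphi(t+s)\,ds .
$$
For $|t|\le r$ we have $\psi(t)\le e\alpha^2\varphi(t)$, and for $|t|>r$ we have $\psi(t)\le\alpha^2/n$. Integration by parts gives $\int\varphi\,dg''=\mathbb E[G_1g'(G_1)]$.

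Apply this along each coordinate direction. By Euler's identity $\langle x,\nabla f(x)\rangle=f(x)$,
$$
\sum_{i=1}^n\mathbb ED_i(G)\le e\alpha^2\,\mathbb Ef(G)+2\alpha^2=O(1/\sqrt k).
$$
So there is a set $I$ of $k$ coordinates with $\sum_{i\in I}\mathbb ED_i(G)=O(\sqrt k/n)$.

Let $\tau'$ be an independent copy of $\tau$, and define
$$
F(x)=\max_{i\in I}\frac{f(x+\alpha e_i)+f(x-\alpha e_i)}2,\qquad \bar F(x)=\mathbb EF(x+2\tau'),\qquad \omega=\bar F-f .
$$
The functions $F$ and $\bar F$ are convex and $1$-Lipschitz, and $f\le F\le\bar F$. We claim that
$$
\mathbb E\,\omega(G)=O(\sqrt k/n),\qquad\text{and}\qquad\omega(\lambda x)\le\omega(x)\ \text{ for }\lambda\ge1. \tag{9}
$$

For the first claim, note that $F-f\le\frac12\sum_{i\in I}D_i$. The coordinates of $2\tau'$ are independent, symmetric and bounded by $1/\sigma$. So $2\tau'$ can be realized as a conditional expectation of $2G'/\sigma$, where $G'$ is an independent copy of $G$. By Jensen's inequality,
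$$
\mathbb E\bar F(G)-\mathbb EF(G)\le\mathbb EF\bigl(\sqrt{1+4/\sigma^2}\,G\bigr)-\mathbb EF(G)\le2\sqrt n/\sigma^2\le2/n .
$$

For the second claim, consider
$$
\Psi(t)=\mathbb E\max_{i\in I}\frac{f(x+t(2\tau'+\alpha e_i))+f(x+t(2\tau'-\alpha e_i))}2-f(x).
$$
This function is convex, and $\Psi(0)=0$. By homogeneity of $f$, we get $\omega(\lambda x)=\lambda\Psi(1/\lambda)\le\Psi(1)=\omega(x)$.

**Step 4: a thin layer.** Put $\eta=3\omega+7/\sigma$ and
$$
U=\{y\colon|1-f(y)|\le\eta(y)\}.
$$
Since $n\le\sigma$, we have $\mathbb E\,\eta(G)=O(\sqrt k/n)$. We show that
$$
\mathbb P(G\in U)=O(k/\sqrt n). \tag{10}
$$

Let $A=2\sqrt{nk}$ and $0\le\varepsilon\le1/A$. For $|y|^2\ge n-A$, the ratio of the densities of $G$ and $e^\varepsilon G$ at $y$ is
$$
\exp\Bigl(n\varepsilon-\tfrac12|y|^2(1-e^{-2\varepsilon})\Bigr)\le\exp\bigl(n\varepsilon-(n-A)(\varepsilon-\varepsilon^2)\bigr)\le e^2 .
$$
By (F3), it follows that $\mathbb P(G\in U)\le1/\sigma+e^2\,\mathbb P(e^\varepsilon G\in U)$.

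If $e^\varepsilon G\in U$, then (9) gives $|1-e^\varepsilon f(G)|\le\eta(G)$. For fixed $G$, the set of such $\varepsilon\in[0,1/A]$ has length at most $4\eta(G)$. Indeed, this is trivial for $\eta>1/2$, and otherwise the length is at most $\ln\frac{1+\eta}{1-\eta}$. Averaging over $\varepsilon$, we obtain
$$
\mathbb P(G\in U)\le1/\sigma+4e^2A\,\mathbb E\,\eta(G),
$$
which proves (10).

**Step 5: the hulls of the cells lie near the layer.** Put $L=\lfloor\alpha\sigma/k\rfloor$, which has order $\sigma k^{-3/2}$. Partition $\mathcal L$ into *cells*: $k$-dimensional grids with $L^k$ points, parallel to the coordinates in $I$. Two points of a cell differ by a vector $z$ supported on $I$ with $\|z\|_1\le\alpha$. For such $z$, convexity gives $f(x+z)+f(x-z)\le2F(x)$.

For a cell $Q$, let $Y_Q=\mathcal L\cap\operatorname{conv}(T\cap Q)\subseteq Q$. Fix $x\in Y_Q$. Clearly $f(x)\le1$. Let $c$ be a subgradient of $f$ at $x$. Some $v\in T\cap Q$ has $\langle c,x-v\rangle\ge0$, and then $f(2x-v)\ge f(x)$. Hence
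$$
2F(x)\ge f(v)+f(2x-v)\ge1+f(x).
$$

Put $p=\mathbb Ef(x+\tau)$ and $b=\mathbb E\bar F(x+\tau)$. By convexity,
$$
b\ge F(x),\qquad b\ge\mathbb Ef(x+2\tau')\ge2p-f(x).
$$
The second inequality gives $p-1\le p-f(x)\le b-p$. The two together give $1\le2F(x)-f(x)\le3b-2p$. Thus $|1-p|\le3(b-p)$.

By (F4) and Chebyshev's inequality, with probability at least $3/4$, both $f(x+\tau)$ and $\bar F(x+\tau)$ are within $1/\sigma$ of their means. In that case $x+\tau\in U$. So (8) and (10) give
$$
\sum_Q\mu(Y_Q)=O(k/\sqrt n). \tag{11}
$$

**Step 6: counting inside the cells.** Put $\theta=2/(k+1)$ and $M=L^{k-1}$. Since $L\le e^k$, we have $M^{-\theta}\le e^4L^{-2}$. By Theorem 1 in dimension $k$,
$$
|T\cap Q|\le Ck^7|Y_Q|^{1-\theta}\le Ck^7M^{-\theta}\bigl(|Y_Q|+M\bigr)=O(k^7L^{-2})\bigl(|Y_Q|+|Q|/L\bigr).
$$
If $Q$ contains a point with $\|x\|_\infty\le r$, then $\mu$ varies on $Q$ by a bounded factor, because $r\alpha=1$. For such cells, the last estimate holds with weights in place of cardinalities. The other cells have total weight at most $\sigma^{-4}$. By (11),
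$$
\mu(T)\le\sigma^{-4}+O(k^7L^{-2})\Bigl(\frac k{\sqrt n}+\frac1L\Bigr)=O\Bigl(\frac{k^{11}}{\sigma^2\sqrt n}\Bigr).\qquad∎
$$

*Proof of (7).* The bound is trivial for bounded $\Delta$, and it follows from Theorem 1 for $n\le40\ln\Delta$. So let $\Delta$ be large and $n>40\ln\Delta$. Put
$$
\sigma=\frac{\Delta}{20\sqrt{\ln\Delta}},\qquad s=\sqrt2\sigma .
$$
By (5), we may replace $n$ with $\min\{n,\lfloor\sigma\rfloor\}$. This costs a factor $O(\log^{1/4}\Delta)$ in the final bound. It remains to prove that every convex-independent $S\subseteq\{0,\dots,\Delta-1\}^n$ satisfies
$$
\frac{|S|}{\Delta^n}=O\Bigl(\frac{\log^{12}\Delta}{\Delta^2\sqrt n}\Bigr),\qquad\text{for }40\ln\Delta<n\le\sigma. \tag{12}
$$

We split the uniform measure into a mixture of Gaussians and a remainder. For $t\in\{0,\dots,\Delta-1\}$, put
$$
p(t)=\frac1\Delta\int_{\Delta/4}^{3\Delta/4}\varphi_s(t-a)\,da,\qquad q(t)=\frac1\Delta-p(t)\ge0 .
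$$
A sum of $\varphi_s(t-a)$ over consecutive integers differs from the corresponding integral by at most the total variation of $\varphi_s$, which is less than $1/\sigma$. Together with the Gaussian tail bound, this gives
$$
\sum_{t=0}^{\Delta-1}\varphi_s(t-a)\ge1-2/\sigma\quad\text{for } a\in[\Delta/4,3\Delta/4].
$$
Hence $\sum_tq(t)\le\frac12(1+2/\sigma)$.

Expand $\Delta^{-n}=\prod_i\bigl(p(v_i)+q(v_i)\bigr)$ and sum over $v\in S$. Every coordinate section of $S$ is convex-independent, so
$$
\frac{|S|}{\Delta^n}=\sum_{J\subseteq\{1,\dots,n\}}\ \sum_{v\in S}\ \prod_{i\in J}p(v_i)\prod_{i\notin J}q(v_i)\ \le\ \Bigl(1+\frac2\sigma\Bigr)^n\,2^{-n}\sum_J\Gamma(|J|,s),
$$
where $\Gamma(0,s)=1$. Note that $(1+2/\sigma)^n\le e^2$.

The sets with $|J|<n/4$ form a fraction at most $e^{-n/8}\le\Delta^{-5}$ of all sets. For them, we use $\Gamma(|J|,s)\le(1+1/\sigma)^n\le e$. For the other sets, Lemma 3 applies and gives $\Gamma(|J|,s)=O\bigl(\log^{11}\Delta/(\sigma^2\sqrt n)\bigr)$. This proves (12). ∎

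### 3.4 Conclusions and directions for future research

Theorem 2 determines $\gamma(n,\Delta)$ for all $n\le\Delta$, up to a power of $\min\{n,\log\Delta\}$. In this range, it shows how much the vertex bound of [15] can gain from better estimates of $\gamma$: a factor $\Delta\sqrt n$, up to logarithms, once $n\ge\log_2\Delta$. We have not tried to optimize the exponents $7$ and $13$.

We do not settle the case where $n$ is much larger than $\Delta$. The proof of Lemma 3 needs the rounding error $1/\sigma$ to be no larger than the thickness of the layer $U$, which is roughly $1/n$. We conjecture that $\gamma(n,\Delta)$ has order $\Delta^n/\sqrt n$ for every fixed $\Delta\ge3$. The first case is the maximum number of vertices of a half-integral polytope in the unit cube. The work of Black, Blais & Harms [6] on convex sets in the ternary cube is a natural starting point.
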